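# Measures Supported on Curves and Bessel's Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasserre gave conditions on the moments of a measure $d\mu(x,t)$ on $[0,1]^2$ which detect that $\mu$ is supported on the graph of a measurable function of $t$. We give a short proof of his theorem. Sufficiency follows from expanding one square in $L_2(\mu)$, with no disintegration and no appeal to moment determinacy. The argument uses just one of the infinitely many scalar equations in the theorem, and this equation is necessary and sufficient without any further hypothesis on the function.

*Key words:* moment problem; Legendre–Fourier series; Bessel's identity

## 1 Introduction

This note concerns a question about reading the support of a measure from its moments. Let $d\mu(x,t)$ be a probability measure on $[0,1]^2$ whose $t$-marginal is the Lebesgue measure. *Can one tell from its moments whether $x=f(t)$ holds $\mu$-almost everywhere, for some measurable $f$?*

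Lasserre [4, Theorem 3.1] answered with a family of identities. They express the moments of each degree $i\ge2$ in $x$ through those of degree one, by means of Legendre–Fourier series. The identities are always sufficient, and they are necessary when the Legendre partial sums of $f$ are uniformly bounded.

**Motivation.** Convex relaxations in optimal transport [8] and optimal control [5] replace an unknown function by an unknown measure, and moment methods deliver only the moments of that measure. To return to the original problem, one needs to know whether the measure lies on a graph.

The proof of sufficiency in [4], the only one we know of, has four steps. It disintegrates $\mu$ into conditional measures, identifies all their moments, discards a countable union of null sets, and applies determinacy of the compact moment problem on each fibre. In related later work, Henrion and Lasserre [3, Theorems 2.1 and 3.1] showed that a measure on a graph uniquely minimizes a weighted sum of all moments, among measures with the same moments of degree at most one in $x$. Their uniqueness argument also rests on determinacy.

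**Contribution.** We prove the whole theorem of [4] from basic properties of $L_2$ spaces. The point is to regard the Legendre polynomials in $t$ as an orthonormal system in $L_2(\mu)$, and to expand *the coordinate $x$ itself* in this system. The first of Lasserre's scalar equations then says that Bessel's inequality for $x$ is an equality. So $x$ is a limit of polynomials in $t$, and hence a function of $t$. This replaces all four steps above. For necessity we keep the idea of [4], and reduce the three lemmas used there to one triangle inequality.

The principle that a vanishing least-squares residual signals functional dependence is classical in statistics. It underlies Pearson's correlation ratio; see Rényi [7] and Bickel [1, Section 3.1], where it is phrased with conditional expectations. Our observation is that this residual can be read directly from one entry of Lasserre's conditions, without any conditioning.

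## 2 Notation, definitions and a preliminary result

### 2.1 Notation and definitions

As in [4], $\mu$ is a Borel probability measure on $[0,1]^2$ with $t$-marginal $dt$. Its moments are arranged in sequences $\boldsymbol\gamma_i=(\gamma_i(j))_{j\ge0}$, where
$$
\gamma_i(j)=\int x^it^j\,d\mu(x,t).
$$
We say that $\mu$ is *supported on the trajectory of* a measurable function $f$ if $x=f(t)$ holds $\mu$-a.e. In that case $0\le f\le1$ a.e. on $[0,1]$.

Let $\mathscr L_j(t)=\sum_{k=0}^j\Delta_{jk}t^k$, $j\ge0$, be the shifted Legendre polynomials. They form an orthonormal basis of $L_2([0,1])$, with $\mathscr L_0=1$. Hence the map
$$
g\mapsto\widehat g,\qquad \widehat g(j):=\int_0^1g\,\mathscr L_j\,dt,
$$
is an isometry of $L_2([0,1])$ onto $\ell^2$. We write $\|\cdot\|$ for both norms. With the lower triangular matrix $\boldsymbol\Delta=(\Delta_{jk})$, linearity gives
$$
(\boldsymbol\Delta\boldsymbol\gamma_i)(j)=\int x^i\mathscr L_j(t)\,d\mu(x,t). \tag{2.1}
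$$

**Definition 2.1.** For a real sequence $\mathbf a$, put $S_n\mathbf a:=\sum_{j=0}^n\mathbf a(j)\mathscr L_j$. Define
$$
\mathbf a^{(i)}:=\lim_{n\to\infty}\widehat{(S_n\mathbf a)^i},\qquad
\mathbf a\star\mathbf b:=\lim_{n\to\infty}\widehat{(S_n\mathbf a)(S_n\mathbf b)},
$$
with limits taken in $\ell^2$. An equation containing such a limit includes the assertion that the limit exists.

The power $\mathbf a^{(i)}$ is that of [4, Definition 2.5], where $\mathbf a\star\cdots\star\mathbf a$ and $\mathbf a^{(i-1)}\star\mathbf a$ are introduced as other names for it. The proof below is valid both under that convention and with $\star$ read as the binary operation just defined.

### 2.2 A preliminary result

From now on, set
$$
\mathbf c:=\boldsymbol\Delta\boldsymbol\gamma_1,\qquad p_n:=S_n\mathbf c .
$$
The following is Bessel's identity for the function $(x,t)\mapsto x$ in $L_2(\mu)$.

**Lemma 2.2.** *For every $n$,*
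$$
\int\big(x-p_n(t)\big)^2\,d\mu=\gamma_2(0)-\int_0^1p_n^2\,dt. \tag{2.2}
$$

**Proof.** By (2.1), orthonormality, and the assumption on the marginal,
$$
\int x\,p_n(t)\,d\mu=\sum_{j=0}^n\mathbf c(j)^2=\int_0^1p_n^2\,dt=\int p_n(t)^2\,d\mu .
$$
Now expand the square. ∎

## 3 Main result

**Theorem 3.1** (Lasserre [4]). *Let $\mu$ be a Borel probability measure on $[0,1]^2$ with $t$-marginal $dt$.*

*(a) Suppose that $\mu$ is supported on the trajectory of a measurable function $f$, and that $M:=\sup_n\|S_n\widehat f\,\|_\infty$ is finite. Then*
$$
\widehat{f^i}=\big(\widehat f\,\big)^{(i)}=\widehat{f^{i-1}}\star\widehat f,\qquad i=2,3,\ldots, \tag{3.1}
$$
*or equivalently,*
$$
\boldsymbol\Delta\boldsymbol\gamma_i=(\boldsymbol\Delta\boldsymbol\gamma_1)^{(i)}=\boldsymbol\Delta\boldsymbol\gamma_{i-1}\star\boldsymbol\Delta\boldsymbol\gamma_1,\qquad i=2,3,\ldots. \tag{3.2}
$$

*(b) Suppose that (3.2) holds. Then $\mu$ is supported on the trajectory of a measurable function $f\colon[0,1]\to[0,1]$, and $f$ satisfies (3.1).*

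**Proof.** Whenever $x=f(t)$ holds $\mu$-a.e., formula (2.1) becomes
$$
\boldsymbol\Delta\boldsymbol\gamma_i=\widehat{f^i},\qquad i\ge1, \tag{3.3}
$$
so (3.1) and (3.2) agree term by term. It therefore suffices to prove (3.1) in part (a), and the existence of $f$ in part (b).

*Part (a).* By (3.3), $p_n=S_n\widehat f$, so $\|p_n-f\|\to0$ and $|p_n|\le M$. Let $g_n\to f^{i-1}$ in $L_2([0,1])$. Since $|f|\le1$ a.e.,
$$
\|g_np_n-f^i\|=\big\|(g_n-f^{i-1})\,p_n+f^{i-1}(p_n-f)\big\|\le M\|g_n-f^{i-1}\|+\|p_n-f\|\to0 .
$$
The choice $g_n=p_n^{i-1}$ shows, by induction on $i$, that $p_n^i\to f^i$. The choice $g_n=S_n\widehat{f^{i-1}}$ shows that $\big(S_n\widehat{f^{i-1}}\big)p_n\to f^i$. Applying the isometry $g\mapsto\widehat g$ to these two limits gives (3.1).

*Part (b).* Since $\mathscr L_0=1$, the entry $j=0$ of the equation $\boldsymbol\Delta\boldsymbol\gamma_2=(\boldsymbol\Delta\boldsymbol\gamma_1)^{(2)}$ reads
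$$
\gamma_2(0)=\lim_{n\to\infty}\int_0^1p_n^2\,dt. \tag{3.4}
$$
By (2.2), $p_n(t)\to x$ in $L_2(\mu)$, so a subsequence $p_{n_k}(t)$ converges to $x$ $\mu$-a.e. Let $f(t)$ be $\limsup_kp_{n_k}(t)$, truncated to $[0,1]$. Then $f$ is a Borel function of $t$ alone, and $x=f(t)$ holds $\mu$-a.e. ∎

**Remark 3.2.** In [4, equation (3.5)], the last member of (3.2) is printed with an extra outer exponent $(i)$. This is a misprint. The exponent is absent from the equivalent equation (3.4) of [4], and for $f\equiv1/2$ it would give $2^{-i}=2^{-i^2}$. Our construction of $f$ in part (b) does not use that member.

The proof of the theorem is complete, and nothing below is needed for it. The same argument gives a criterion with no boundedness assumption.

**Corollary 3.3.** *The measure $\mu$ is supported on a trajectory if and only if*
$$
\gamma_2(0)=\sum_{j=0}^\infty(\boldsymbol\Delta\boldsymbol\gamma_1)(j)^2. \tag{3.5}
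$$

**Proof.** Equation (3.5) is the same as (3.4), which is all that was used to construct $f$. Conversely, if $x=f(t)$ holds $\mu$-a.e., then (3.3) gives $\gamma_2(0)=\|f\|^2=\|\widehat f\,\|^2=\|\boldsymbol\Delta\boldsymbol\gamma_1\|^2$. ∎

**Remark 3.4.** By contrast, the assumption $M<\infty$ cannot simply be deleted from Theorem 3.1(a), even for continuous $f$.

Let $\Lambda_n$ be the norm of the functional $g\mapsto(S_n\widehat g)(1)$ on $C([0,1])$. Gronwall [2] proved that $\Lambda_n/\sqrt n$ has a positive limit; see also [6]. By the uniform boundedness principle, there is a continuous $f$ for which $n^{-1/3}(S_n\widehat f\,)(1)$ is unbounded. Replacing $f$ by $\frac12+\varepsilon f$, we may assume $0\le f\le1$. Let $\mu$ be supported on its trajectory.

Since $\mathscr L_j(1)^2=2j+1$, the Cauchy–Schwarz inequality gives $|q(1)|\le(d+1)\|q\|$ for every polynomial $q$ of degree at most $d$. Thus $\|p_n^3\|\ge|p_n(1)|^3/(3n+1)$ is unbounded, and $(\boldsymbol\Delta\boldsymbol\gamma_1)^{(3)}$ does not exist.

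**Example 3.5.** For $\lambda\in[0,1]$, let $\mu$ spread mass $\lambda$ uniformly on the diagonal $x=t$, and mass $1-\lambda$ uniformly on the diagonal $x=1-t$. Using $\mathscr L_1(t)=\sqrt{12}\,(t-\frac12)$, one finds
$$
\gamma_2(0)=\frac13,\qquad \mathbf c=\Big(\frac12,\ \frac{2\lambda-1}{\sqrt{12}},\ 0,\ 0,\ldots\Big),\qquad \gamma_2(0)-\|\mathbf c\|^2=\frac{\lambda(1-\lambda)}3 .
$$
All these measures lie on the algebraic curve $(x-t)(x+t-1)=0$. Condition (3.5) selects the two that lie on a trajectory, namely $\lambda=0$ and $\lambda=1$.

### 3.1 A more general case

Let the $t$-marginal be any Borel probability measure $\nu$ on $[0,1]$. Its orthonormal polynomials begin with the constant $1$ and form a basis of $L_2(\nu)$, a finite one if $\nu$ has finite support. No other property of the $\mathscr L_j$ was used in Lemma 2.2, Theorem 3.1 or Corollary 3.3. These three statements and their proofs therefore hold with $dt$ replaced by $d\nu$ and the $\mathscr L_j$ by these polynomials. This includes the case $d\nu=h(t)\,dt$ of [4, Section 3.1].

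For a measure on $[0,1]^m\times[0,1]$, one applies the results to each pair of variables $(x_k,t)$, as in [4].

### 3.2 Discussion

The paper [4] ends by asking what can be concluded from finitely many, possibly inexact, moments. For exact moments, Lemma 2.2 gives a partial answer. The number
$$
\rho_n:=\gamma_2(0)-\sum_{j=0}^n\mathbf c(j)^2
$$
and the polynomial $p_n$ depend only on the $n+2$ moments $\gamma_2(0),\gamma_1(0),\ldots,\gamma_1(n)$. By (2.2) and Chebyshev's inequality,
$$
\mu\big(\{(x,t)\colon|x-p_n(t)|\ge\varepsilon\}\big)\le\rho_n/\varepsilon^2,\qquad\varepsilon>0 .
$$
So a small value of $\rho_n$ certifies that most of the mass lies near an explicit polynomial curve. By Corollary 3.3, $\rho_n$ decreases to zero exactly when $\mu$ is supported on a trajectory. We do not address the effect of errors in the moments.
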